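\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbX}{\mathbb{X}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Counting Signs Rules Out Pure Differential Privacy\\ for Infinite Dimensional Elliptical Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Reimherr and Awan that elliptical noise of infinite rank cannot provide pure differential privacy (DP) in a locally convex space. Their proof writes the noise as a scale mixture of Gaussian processes, recovers the scale from the output, and reduces to the Gaussian case. We instead compare the probabilities of two orthants, using only a count of sign patterns and Jensen's inequality. The argument starts from the definition of an elliptical law and involves no Gaussian measures, densities, conditional distributions, or laws of large numbers. In finite dimensions, the same inequality shows that $\ep$ must grow like the square root of the dimension when the noise per coordinate is held fixed.
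\end{abstract}

\section{Introduction}\label{s:intro}

A standard way to privatize a statistical summary is to add noise that does not depend on the data \citep{dwork2006}. When the summary is a vector or a function, elliptical noise is attractive because its tails and its dependence structure can be chosen separately. In $\mbR^d$, several elliptical laws give pure DP ($\ep$-DP). The main impossibility result of \citet[Theorem 4]{reimherr2019} is that none does so once the dispersion operator has infinite rank, however heavy the tails and however large the noise.

Their proof has four ingredients. The first is the representation of an infinite rank elliptical law as a scale mixture of Gaussian processes \citep{schoenberg1938,kingman1972,boente2014}. The second is their orthogonality theorem for elliptical measures, which confines the summary to the Cameron-Martin space. The third is the strong law of large numbers, which recovers the random scale from a single output. Finally, they condition on this scale and appeal to the failure of $\ep$-DP for Gaussian noise.

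We prove the theorem without any of these. The idea is to choose $n$ orthonormal coordinates that share the difference between two neighboring summaries equally. By symmetry, the noise lies in the positive orthant with probability at most $2^{-n}$. Moving every face of the orthant outward by a suitable constant raises the probability to at least $2^{-n+cn}$, where $c>0$ does not depend on $n$. This move has Euclidean length of order $\sqrt n$, so $\ep$-DP caps the new probability at $2^{-n+O(\ep\sqrt n)}$. The two bounds conflict for large $n$.

{\bf Related Work:} Gaussian noise for functional summaries was developed by \citet{hall2013} and \citet{mirshani2019}, who obtain $(\ep,\de)$-DP. The impossibility theorem and its setting are due to \citet{reimherr2019}, and we know of no other published proof. \citet{lin2024} explain the theorem through the same mixture representation. They then obtain $\ep$-DP in Hilbert spaces from a non-elliptical process with independent Laplace coordinates.

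Our strategy comes from lower bounds for pure DP in finite dimensions. \citet{hardt2010} play group privacy against exponentially many disjoint balls, and the square root rate in Example \ref{ex:l2} is already implicit in their volume bound. The argument closest to ours is that of \citet[Theorem A.1]{steinke2015}, who combine group privacy with random signs and the inequalities of Markov and Hoeffding to bound the error of one-way marginals. Repeated shifts of additive noise also underlie the univariate anti-concentration bounds of \citet{awan2023}, and averaging over signs is a classical device in probability. Our contribution is to see that this line of reasoning settles the elliptical problem from a single pair of neighboring databases, and that for orthants an exact count replaces the packing and concentration estimates.

{\bf Organization:} Section \ref{s:elliptical} fixes the definitions, and Section \ref{s:orthant} states the counting lemma. In Section \ref{s:finite} we turn the lemma into a lower bound on $\ep$, from which the impossibility theorem follows in Section \ref{s:infinite}. Section \ref{s:discussion} has closing remarks. Complete proofs are collected in Section \ref{s:proofs}.

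\section{Elliptical Distributions and Privacy}\label{s:elliptical}

Throughout, $\mbX$ is a real Hausdorff locally convex space with its Borel $\sigma$-algebra, and $\mbX^*$ is its topological dual. Apart from linear algebra and Jensen's inequality, we use two textbook facts. A probability measure on $\mbR^n$ is determined by its characteristic function, and for every nonzero $h\in\mbX$ some $f\in\mbX^*$ has $f(h)\neq0$ \citep[Chapter 3]{rudin1991}.

\begin{definition}\label{d:ellip}
A random element $X$ of $\mbX$ is {\it centered elliptical} with dispersion $C$ if, for some function $\phi_0$,
\[
\E \exp\{i g(X)\}=\phi_0(C(g,g))\qquad\text{for all } g\in\mbX^*,
\]
where $C$ is a symmetric, positive semidefinite bilinear form on $\mbX^*$.
\end{definition}

This includes every centered law allowed by \citet[Definition 1]{reimherr2019}. The form $C$ is an inner product on the quotient of $\mbX^*$ by the subspace $\{g:C(g,g)=0\}$, and $\rank C$ is the dimension of that quotient. By Gram-Schmidt, any $g$ with $C(g,g)=1$ extends to a $C$-orthonormal family of any finite size $n\le\rank C$.

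Databases are points of a metric space $\mcD$. Two databases are {\it adjacent}, written $D\sim D'$, if their distance is at most one. Given a summary $T:\mcD\to\mbX$, a noise $X$, and a scale $\sigma>0$, we write $T_D=T(D)$ and release $\widetilde T_D=T_D+\sigma X$.

\begin{definition}[\citealp{dwork2006}]
Let $0\le\ep<\infty$. The release satisfies {\it $\ep$-DP} if, for all $D\sim D'$ and all measurable $A\subseteq\mbX$,
\begin{equation}\label{eq:DP}
P(\widetilde T_D\in A)\le e^{\ep}P(\widetilde T_{D'}\in A).
\end{equation}
\end{definition}

\section{Orthant Probabilities of Sign-Symmetric Measures}\label{s:orthant}

Call a random vector $Y\in\mbR^n$ {\it sign-symmetric} if $(s_1Y_1,\dots,s_nY_n)$ has the same law as $Y$ for every $s\in\{-1,1\}^n$. The coordinates may be dependent, and they need not have densities or moments. The next lemma is the only probabilistic estimate behind the impossibility theorem.

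\begin{lemma}\label{l:orthant}
Let $Y\in\mbR^n$ be sign-symmetric and let $t_1,\dots,t_n>0$. Then
\[
P(Y_i>0\text{ for all }i)\le 2^{-n}
\qquad\text{and}\qquad
P(Y_i>-t_i\text{ for all }i)\ge 2^{-n+\sum_{i}P(|Y_i|<t_i)}.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Of the $2^n$ ways to change the signs of $Y$, at most one lands in the first orthant. Exactly $2^N$ land in the second, where $N=\#\{i:|Y_i|<t_i\}$. Now use $\E 2^N\ge 2^{\E N}$.
\end{proof}

In terms of privacy, the two probabilities are those of a single event under two databases whose summaries differ by $(t_1,\dots,t_n)$. This gives the following bound, which is not needed for the impossibility theorem but illustrates how the lemma is used.

\begin{corollary}\label{cor:sign}
Let $X$ be any random element of $\mbX$, and let $g_1,\dots,g_n\in\mbX^*$ be such that $(g_1(X),\dots,g_n(X))$ is sign-symmetric. If the release satisfies $\ep$-DP, $D\sim D'$, and $h=(T_D-T_{D'})/\sigma$, then
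\[
\ep\ge(\log2)\sum_{i=1}^nP\big(|g_i(X)|<|g_i(h)|\big).
\]
\end{corollary}

\begin{example}[Independent Laplace]
In a Hilbert space with orthonormal basis $\{e_i\}$, suppose that the $\langle X,e_i\rangle$ are independent centered Laplace variables with scales $\beta_i>0$. Corollary \ref{cor:sign} gives $\ep\ge(\log 2)\sum_i(1-e^{-|\langle h,e_i\rangle|/\beta_i})$. Hence $\ep$-DP requires $\sum_i|\langle h,e_i\rangle|/\beta_i<\infty$, which is the necessary condition of \citet{lin2024}.
\end{example}

\section{Ruling Out Pure DP with Elliptical Perturbations}\label{s:dp}

Elliptical noise is sign-symmetric in {\it every} $C$-orthonormal system of coordinates. We may therefore apply Lemma \ref{l:orthant} in a system where the shift points along the diagonal.

\subsection{A Lower Bound from Finitely Many Dimensions}\label{s:finite}

\begin{theorem}\label{thm:finite}
Let $X$ be centered elliptical with dispersion $C$, and suppose that the release satisfies $\ep$-DP. Let $D\sim D'$ and $h=(T_D-T_{D'})/\sigma$, and let $g\in\mbX^*$ have $C(g,g)=1$ and $g(h)>0$. Then for all positive integers $L$ and $m$ with $m^2\le\rank C$,
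\begin{equation}\label{eq:bound}
\ep\ \ge\ \frac{m\log 2}{L}\,P\big(|g(X)|<L\,g(h)\big).
\end{equation}
\end{theorem}
\begin{proof}[Proof Sketch]
Choose $m^2$ orthonormal coordinates in which every entry of $h$ is at least $g(h)/m$. Then $Lm$ uses of \eqref{eq:DP} move each face of the positive orthant outward by at least $Lg(h)$, and increase its probability by a factor of at most $e^{Lm\ep}$. Compare this with Lemma \ref{l:orthant}.
\end{proof}

The dependence on the rank in \eqref{eq:bound} has the right order.

\begin{example}[$K$-Norm Mechanism]\label{ex:l2}
Take $\mbX=\mbR^d$, $C$ the Euclidean inner product, $\sigma=1$, and $\max_{D\sim D'}\|T_D-T_{D'}\|_2=1$. Suppose that the coordinates of $X$ have variance one. For a pair attaining the maximum, let $g=\langle h,\cdot\rangle$ and $L=2$. By Chebyshev's inequality the probability in \eqref{eq:bound} is at least $3/4$, so $\ep\ge\lfloor\sqrt d\rfloor/4$.

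For comparison, the Euclidean $K$-norm mechanism \citep{hardt2010} has noise density proportional to $\exp(-\lambda\|x\|_2)$ and satisfies $\lambda$-DP by the triangle inequality. Its radius is Gamma with shape $d$ and rate $\lambda$, so each coordinate has variance $(d+1)/\lambda^2$. At unit variance it therefore achieves $\ep=\sqrt{d+1}$.
\end{example}

\subsection{Impossibility in Infinite Dimensions}\label{s:infinite}

The probability in \eqref{eq:bound} does not depend on $m$, and it is positive for large $L$. When the rank is infinite, $m$ is arbitrary and no finite $\ep$ is possible.

\begin{theorem}[\citealp{reimherr2019}, Theorem 4]\label{thm:main}
Let $X$ be a centered elliptical element of $\mbX$ whose dispersion $C$ has infinite rank. Let $T:\mcD\to\mbX$ satisfy $T_D\ne T_{D'}$ for some $D\sim D'$. Then there are no $\sigma>0$ and $\ep<\infty$ for which $\widetilde T_D=T_D+\sigma X$ satisfies $\ep$-DP.
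\end{theorem}

Reimherr and Awan word the hypothesis on $T$ by asking that $T(\mcD)$ not be a singleton. The two forms agree whenever any two databases are joined by a finite chain of adjacent ones, as with the Hamming distance. For a general metric space the hypothesis has to be read as above, since a summary that agrees on all adjacent pairs is trivially $0$-DP. Thus no generality is lost.

\section{Discussion}\label{s:discussion}

The proof uses two features of elliptical noise: orthonormal coordinates are sign-symmetric, and they all have the same law. The events that violate privacy are explicit, being intersections of finitely many open half-spaces. Consequently, Theorem \ref{thm:main} remains true if \eqref{eq:DP} is required only on the cylinder $\sigma$-algebra.

The mixture argument of \citet{reimherr2019} gives information that ours does not, namely that an observer can learn the random scale of the noise. The mixture representation also underlies their results on equivalence of measures and on $(\ep,\de)$-DP, which we have not revisited.

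\begin{thebibliography}{99}

\bibitem[Awan and Ramasethu(2023)]{awan2023}
J.~Awan and A.~Ramasethu.
Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance.
arXiv:2308.08343, 2023.

\bibitem[Boente et~al.(2014)]{boente2014}
G.~Boente, M.~Salibi\'an Barrera, and D.~E. Tyler.
A characterization of elliptical distributions and some optimality properties of principal components for functional data.
{\it Journal of Multivariate Analysis}, 131:254--264, 2014.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In {\it Theory of Cryptography Conference}, pages 265--284, 2006.

\bibitem[Hall et~al.(2013)]{hall2013}
R.~Hall, A.~Rinaldo, and L.~Wasserman.
Differential privacy for functions and functional data.
{\it Journal of Machine Learning Research}, 14:703--727, 2013.

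\bibitem[Hardt and Talwar(2010)]{hardt2010}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In {\it ACM Symposium on Theory of Computing}, pages 705--714, 2010.

\bibitem[Kingman(1972)]{kingman1972}
J.~F.~C. Kingman.
On random sequences with spherical symmetry.
{\it Biometrika}, 59:492--494, 1972.

\bibitem[Lin and Reimherr(2024)]{lin2024}
H.~Lin and M.~Reimherr.
Pure differential privacy for functional summaries with a Laplace-like process.
{\it Journal of Machine Learning Research}, 25:1--50, 2024. arXiv:2309.00125.

\bibitem[Mirshani et~al.(2019)]{mirshani2019}
A.~Mirshani, M.~Reimherr, and A.~Slavkovi\'c.
Formal privacy for functional data with Gaussian perturbations.
In {\it International Conference on Machine Learning}, 2019. arXiv:1711.06660.

\bibitem[Reimherr and Awan(2019)]{reimherr2019}
M.~Reimherr and J.~Awan.
Elliptical perturbations for differential privacy.
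In {\it Advances in Neural Information Processing Systems 32}, 2019. arXiv:1905.09420.

\bibitem[Rudin(1991)]{rudin1991}
W.~Rudin.
{\it Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Schoenberg(1938)]{schoenberg1938}
I.~J. Schoenberg.
Metric spaces and completely monotone functions.
{\it Annals of Mathematics}, 39:811--841, 1938.

\bibitem[Steinke and Ullman(2015)]{steinke2015}
T.~Steinke and J.~Ullman.
Between pure and approximate differential privacy.
arXiv:1501.06095, 2015.

\end{thebibliography}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:orthant}]
By sign symmetry, every Borel set $B\subseteq\mbR^n$ satisfies
\[
2^nP(Y\in B)=\E\,\#\big\{s\in\{-1,1\}^n:(s_1Y_1,\dots,s_nY_n)\in B\big\}.
\]
The condition $s_iY_i>0$ holds for at most one sign $s_i$, which gives the first bound. The condition $s_iY_i>-t_i$ holds for both signs if $|Y_i|<t_i$, and for exactly one otherwise. With $N=\#\{i:|Y_i|<t_i\}$, Jensen's inequality gives
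\[
2^nP(Y_i>-t_i\text{ for all }i)=\E 2^N\ge2^{\E N}=2^{\sum_iP(|Y_i|<t_i)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
Discard the $g_i$ with $g_i(h)=0$, which contribute nothing to the sum, and change the signs of the others so that $t_i=g_i(h)>0$. Apply \eqref{eq:DP} to $A=\{x:g_i(x-T_{D'})>0\text{ for all }i\}$, and bound the two sides by Lemma \ref{l:orthant} with $Y_i=g_i(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Put $n=m^2$ and $p=P(|g(X)|<Lg(h))$. Extend $g$ to a $C$-orthonormal family of $n$ functionals. Their values at $h$ form a vector in $\mbR^n$ of length at least $g(h)$, and some orthogonal matrix takes this vector to a positive multiple of $(1,\dots,1)$. Applying that matrix to the family gives $C$-orthonormal $g_1,\dots,g_n\in\mbX^*$ with
\[
g_1(h)=\dots=g_n(h)=b,\qquad b\ge g(h)/m.
\]
By Definition \ref{d:ellip}, $Y=(g_1(X),\dots,g_n(X))$ has characteristic function $t\mapsto\phi_0(\|t\|_2^2)$. Hence $Y$ is sign-symmetric, and each $Y_i$ has the same law as $g(X)$.

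For integers $j\ge0$, let
\[
u_j=P(Y_i>-jb\text{ for all }i),\qquad
A_j=\{x\in\mbX:g_i(x-T_{D'})>-\sigma jb\text{ for all }i\}.
\]
Since $\widetilde T_{D'}-T_{D'}=\sigma X$ and $\widetilde T_D-T_{D'}=\sigma(X+h)$, the open set $A_j$ has probability $u_j$ under $D'$ and $u_{j+1}$ under $D$. So \eqref{eq:DP} gives $u_{j+1}\le e^\ep u_j$ for every $j$. As $Lmb\ge Lg(h)$, the two bounds of Lemma \ref{l:orthant} yield
\[
2^{-n+np}\ \le\ u_{Lm}\ \le\ e^{Lm\ep}u_0\ \le\ e^{Lm\ep}\,2^{-n}.
\]
Taking logarithms, $m^2p\log2\le Lm\ep$, which is \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\ep$-DP holds for some $\sigma>0$. Let $h=(T_D-T_{D'})/\sigma\ne0$, and choose $g\in\mbX^*$ with $g(h)>0$. If $C(g,g)=0$, add to $g$ a small nonzero multiple of any $f$ with $C(f,f)>0$; this keeps $g(h)>0$ and makes $C(g,g)>0$. Rescale so that $C(g,g)=1$. Since $g(X)$ is real valued, there is a positive integer $L$ with $P(|g(X)|<Lg(h))\ge1/2$. Theorem \ref{thm:finite} now gives $\ep\ge m(\log2)/(2L)$ for every positive integer $m$, contradicting $\ep<\infty$.
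\end{proof}

\end{document}
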